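# Polynomial Rates for Deterministic MDPs with Hidden Adversarial Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study deterministic Markov decision processes in which an oblivious adversary chooses both the transitions and the losses, afresh on every step, and the player sees only her own states and losses. There are no episodes and no mixing assumption. We assume that every past decision can be undone in a bounded number of steps. Known techniques give regret $T/\mathrm{polylog}\,T$ in this setting.

We identify a property of the transition maps, called *orderability*, that permits a polynomial rate and can be tested in polynomial time. First, a single algorithm attains regret $\tilde O(T^{1-1/(4n-1)})$ on $n$ states against every fixed policy whose maps are orderable. This covers monotone systems and their cascades. Second, for families of maps that are closed under composition, the condition is necessary: every non-orderable family admits instances with regret $\Omega(T/\log^{3/2}T)$. Third, without this closure, it is undecidable whether a family admits a polynomial rate.

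## 1. Introduction

A decision maker is rarely the only one who affects her state. Consider the operator of a warehouse. Her state is the stock on the shelves, which moves with her orders and with a demand that need not obey any statistical law. She sees what happens to her own stock, but not what would have happened to a different one, since unmet demand leaves no record. Once she abandons an ordering policy, she may no longer know how much stock that policy would be holding.

Dekel & Hazan (2013) studied *adversarial deterministic Markov decision processes* (ADMDPs) with bandit feedback. They obtained regret $O(T^{2/3})$ on every fixed strongly connected graph, and asked whether the adversary can also be allowed to influence the dynamics. We ask when a regret of $O(T^q)$ with $q<1$, which we call a *polynomial rate*, survives such an adversary.

The game has a set $\mathcal V$ of $n$ states, a finite set $\mathcal A$ of actions, an initial state $V_1$, and a known horizon $T$. Before play begins, the adversary fixes transition functions and loss functions
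$$\delta_t:\mathcal V\times\mathcal A\to\mathcal V,\qquad f_t:\mathcal V\times\mathcal A\to[0,1],\qquad t=1,\dots,T .$$
We call this choice an *instance*. On step $t$, the player picks an action $A_t$, possibly at random. She suffers the loss $f_t(V_t,A_t)$ and moves to $V_{t+1}=\delta_t(V_t,A_t)$. She observes this loss and this state, and nothing else.

The player is given a set $\Pi$ of policies $\pi:\mathcal V\to\mathcal A$. The *maps* of a policy are $m^\pi_t(v)=\delta_t(v,\pi(v))$, and its trajectory is $z^\pi_1=V_1$, $z^\pi_{t+1}=m_t^\pi(z_t^\pi)$. The regret against $\pi$ is
$$R_\pi(T)=\mathbf E\Big[\sum_{t=1}^T f_t(V_t,A_t)\Big]-\sum_{t=1}^T f_t\big(z_t^\pi,\pi(z_t^\pi)\big),$$
and the regret is $\max_{\pi\in\Pi}R_\pi(T)$.

Irreversible decisions can force linear regret even on a fixed graph, so we exclude them. Let $O_t$ be the set of states that some action sequence occupies at time $t$. An instance is *$d$-connected* if, whenever $t+d\le T+1$, every state in $O_{t+d}$ can be reached from every state in $O_t$ using steps $t,\dots,t+d-1$. The player knows $d$, but not the actions that do this. A fixed strongly connected graph, periodic or not, is $d$-connected for some $d$.

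We describe the adversary's influence by a family $\mathcal M$ of maps from $\mathcal V$ to itself. In an *$\mathcal M$-instance*, $m_t^\pi\in\mathcal M$ for all $t$ and all $\pi\in\Pi$. The maps may change on every step. We distinguish two kinds of families.

- $\mathcal M$ is *fast* if there is a $q<1$ such that, for every $\mathcal A,\Pi,V_1$ and $d$, some algorithm has regret $O(T^q)$ on all $d$-connected $\mathcal M$-instances.
- $\mathcal M$ is *slow* if, for some $\mathcal A,\Pi,V_1$ and $d$, every algorithm has worst-case regret $\Omega(T/\log^{3/2}T)$ on those instances.

Two states suffice to see the difference. Suppose the adversary may either leave the states in place or swap them. A policy then has two possible phases, and a player who looks away for one step cannot tell them apart again. Suppose instead that the adversary may leave the states in place or send both to a state of his choice. The policy may still remember its initial state forever. However, a player who follows it and sees her state change knows that the two trajectories have merged. The first family is slow and the second is fast.

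### 1.1. Related Work and Our Contribution

For fixed graphs, Dekel & Hazan (2013) improved on the $O(T^{3/4})$ bound of Arora et al. (2012), and Dekel et al. (2014) showed that the exponent $2/3$ is optimal. Chandrasekaran & Tewari (2021) and Dai et al. (2022) treat fixed, known stochastic dynamics without mixing.

Work on adversarial dynamics relies on assumptions that we do not make. Yu & Mannor (2009) and Abbasi-Yadkori et al. (2013) assume mixing, and the latter also reveal the transitions. The model of Emek et al. (2020) is close to ours, but it reveals each transition function after the step, even in its bandit version. Jin et al. (2023), Schlisselberg et al. (2026) and Wang et al. (2026) consider episodic problems, where every policy regularly returns to a known state.

The closest result is that of Feige et al. (2014), who compete with policies whose internal states cannot be tracked. Their algorithm gives regret $O(T\log\log T/\log^{1/4}T)$ in our setting. They also prove a lower bound of $\Omega(T/\log^{3/2}T)$ for a particular set of policies. Our lower bounds use their method of masking losses, which originates in Dekel et al. (2014).

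We prove that every orderable family is fast (Theorem 4.1), and that every other family closed under composition is slow (Theorem 3.1). To our knowledge, this is the first polynomial rate for a broad class of hidden adversarial dynamics without episodes, mixing, or a limit on the amount of change. We also prove that no algorithm separates fast families from slow ones in general (Theorem 5.1). This contrasts with finite partial monitoring, whose rates are effectively classified (Bartók et al., 2014).

Several of our tools have relatives elsewhere. Orders derived from the graph of state pairs appear in work on synchronizing automata (Trahtman, 2007; Volkov, 2009). Propp & Wilson (1996) certify coalescence in monotone systems by running two trajectories, whereas our player has only one. Our recursion on the set of visited states resembles that of McNaughton (1993), and nested bandit algorithms are used by Cheung et al. (2019).

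## 2. Preliminaries

The *pair graph* of $\mathcal M$ has a vertex for each ordered pair $(x,y)$ of distinct states. It has an edge from $(x,y)$ to $(m(x),m(y))$ whenever $m\in\mathcal M$ and $m(x)\ne m(y)$. We call its strongly connected components *pair classes*. A walk that leaves a pair class never returns to it.

**Definition 2.1.** A *carousel* is a cyclic sequence of distinct states $x_0,\dots,x_{c-1}$, with $c\ge2$, such that all the pairs $(x_i,x_{i+1})$, $i\in\mathbb Z_c$, lie in one pair class. The family $\mathcal M$ is *orderable* if it has no carousel.

Equivalently, each pair class is acyclic when viewed as a directed graph on $\mathcal V$. This can be tested in time polynomial in $n$ and $|\mathcal M|$. Closing $\mathcal M$ under composition does not change its pair classes, so it suffices to test a set of generators.

The following families are orderable.

- **Monotone maps.** Let $\mathcal V$ be linearly ordered and let every map be nondecreasing, as in a finite queue or in an inventory under a base-stock policy. All pairs in a class then point in the same direction.
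- **Cascades.** Let $\mathcal V$ be a product of linearly ordered sets. Suppose that coordinate $i$ of $m(v)$ depends only on $v_1,\dots,v_i$ and is nondecreasing in $v_i$. The first coordinate on which a pair differs can only move forward, so it is constant on a class, and so is the sign of that difference. All pairs in a class therefore point in the same lexicographic direction.
- **Move-to-front lists.** A state is an ordering of some items, and a map moves one item to the front. The set of ordered item pairs on which two lists disagree can only shrink, so it is constant on a class. Hence no list is both a first and a second component within one class.
- **Mixing maps.** If all sufficiently long compositions are constant, then every class is a single pair.

The first three examples allow two trajectories to stay apart forever.

A *trajectory* is a sequence with $x_{t+1}=m_t(x_t)$ and $m_t\in\mathcal M$. A *tour* of a set $S\subseteq\mathcal V$ is a time interval in which the trajectory visits every state of $S$. Put $h=n^2$. The next lemma lets the player certify, from her own states, that she has joined a trajectory she cannot see.

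**Lemma 2.1.** *Let $\mathcal M$ be orderable. Let $x$ and $z$ be trajectories driven by the same maps, and suppose that both stay in $S$ throughout an interval $I$. If $x$ makes $h$ disjoint tours of $S$ within $I$, then $x$ and $z$ are equal at the last time in $I$.*

*Proof.* Suppose not. Trajectories that meet stay together, so $x_t\neq z_t$ throughout $I$, and $(x_t,z_t)$ is a walk in the pair graph. There are fewer than $h$ pair classes, so during one of the tours this walk stays in a single class. For every $s\in S$, that class then contains a pair $(s,s')$ with $s'\in S$. Following these pairs inside the finite set $S$ produces a carousel. □

We also use the standard guarantee of the Exp4 algorithm.

**Theorem 2.1** (Auer et al., 2002; in this form, Bubeck & Cesa-Bianchi, 2012, Chap. 4). *Consider a bandit problem with $K$ arms, $N$ rounds and losses in $[0,1]$, where each round's losses may depend on earlier rounds. Given $E$ fixed sequences of arms, called experts, the expected loss of Exp4 exceeds the expected loss of each expert by at most $\sqrt{2NK\ln E}$.*

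## 3. Necessary Conditions on $\mathcal M$

Closure under composition is natural when a step can contain any number of events, such as a day with any number of customers. For such families, one carousel rules out every polynomial rate. In this section, let $J=\lceil\log_2T\rceil+1$.

**Theorem 3.1.** *Let $\mathcal M$ be closed under composition and not orderable. There are an initial state, four actions and two policies such that every algorithm has regret at least $T/(432J^{3/2})$ on some $1$-connected $\mathcal M$-instance.*

The closure assumption cannot be dropped. The rotation of a cycle has a carousel, but if it is the only map then the player can compute every policy's phase from the clock. This is why periodicity is harmless on a fixed graph. Once the adversary also controls the speed of rotation, Theorem 3.1 applies.

The proof uses the adversary's control over the actions that the policies do not take. A particular system with additional reliable actions may be easier than the worst $\mathcal M$-instance.

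The next theorem limits what is possible for orderable families. Let $\mathcal Q_n$ be the maps of a finite queue: the states are $n$ consecutive integers, and each map adds an integer and truncates the result to this range.

**Theorem 3.2.** *If $n\ge12J^2+2$, there are an initial state, four actions and two policies such that every algorithm has regret at least $T/(432J^{3/2})-1$ on some $1$-connected $\mathcal Q_n$-instance.*

Taking $T=2^{\Theta(\sqrt n)}$ shows that any bound of the form $(n\log T)^{O(1)}T^{1-\gamma(n)}$ on these instances must have $\gamma(n)=O(\log n/\sqrt n)$. Both theorems are proved in the appendix.

## 4. An Algorithm for Orderable Dynamics

Call a policy $\pi$ *orderable* on an instance if its maps $\{m_1^\pi,\dots,m_T^\pi\}$ form an orderable family. Our algorithm knows neither these maps nor which policies are orderable.

We use connectivity in only one way. A *$(d,p)$-restart* for $\pi$ is a $d$-step procedure that, when begun at time $t$ after any history, ends in $z^\pi_{t+d}$ with probability at least $p$. The player is not told whether it succeeded. In a $d$-connected instance, playing $d$ uniformly random actions is a restart with $p=|\mathcal A|^{-d}$.

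### 4.1. The Reduction

We reduce the problem to a nested collection of multi-armed bandit problems. The procedure $\mathrm{Chase}_\pi(S)$ is designed to match the loss of $\pi$ on an interval during which $z^\pi$ stays in $S$.

There are two cases. If $z^\pi$ tours $S$ often, an occasional probe will land on it, and Lemma 2.1 will confirm this. If it tours $S$ rarely, it spends long stretches in proper subsets of $S$, and we can recurse.

Fix $\epsilon\in(0,1]$, let $\Lambda=n^3\ln(enT)$, and set
$$B=\Big\lceil\frac1{p\epsilon^2}\Big\rceil,\qquad C=\Big\lceil\frac\Lambda{\epsilon^2}\Big\rceil,\qquad \tau_1=d\Big\lceil\frac1{p\epsilon}\Big\rceil,\qquad \tau_j=BC\,\tau_{j-1}.$$
A run of $\mathrm{Chase}_\pi(S)$ lasts exactly $\tau_{|S|}$ steps.

If $S=\{s\}$, the player repeats restarts until one of them ends in $s$ or the run is over. She follows $\pi$ for the rest of the run.

If $|S|=j\ge2$, the run is divided into $B$ *blocks*. Each block consists of $C$ *cells* of $\tau_{j-1}$ steps. The *tail* of a block is what remains after its first $d$ steps. The run begins *unlocked*, and each block is played as follows.

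1. If the run is locked, follow $\pi$.
2. Otherwise, with probability $\epsilon$, *probe*: perform a restart and follow $\pi$ through the tail. If the states observed in the tail all lie in $S$ and make $h$ disjoint tours of $S$, lock the run.
3. If the run is unlocked and the block is not a probe, start a fresh copy of Exp4 with one round per cell. It has an arm for each $s\in S$, and an expert for each sequence of arms with at most $h$ constant pieces. Pulling $s$ means running $\mathrm{Chase}_\pi(S\setminus\{s\})$ on the cell. The feedback is the average loss in that cell.

**Lemma 4.1.** *Let $\pi$ be orderable. Run $\mathrm{Chase}_\pi(S)$ on a fixed interval throughout which $z^\pi_t\in S$. Given any earlier history, the player's expected loss on the interval exceeds that of $\pi$ by at most $5|S|\,\epsilon\,\tau_{|S|}$.*

*Proof.* Write $z=z^\pi$ and use induction on $j=|S|$.

Let $j=1$. Once the player stops restarting she is on $z$, and she incurs no further regret. The expected number of steps spent on restarts is at most $d/p\le\epsilon\tau_1$.

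Now let $j\ge2$. Call a block *rich* if $z$ makes $h$ disjoint tours of $S$ in its tail, and *poor* otherwise. This depends only on the instance. We bound the regret on four kinds of blocks.

*Blocks after the lock.* During the tail of a probe, the player's states form a trajectory driven by the same maps as $z$. If the run locks, Lemma 2.1 shows that she is on $z$. These blocks contribute no regret.

*Probes.* Their expected number is at most $\epsilon B$, so they contribute at most $\epsilon\tau_j$.

*Rich blocks that begin unlocked.* Given the past, such a block is a probe with a successful restart with probability at least $\epsilon p$. In that case the player's tail is the tail of $z$, and the run locks. The expected number of these blocks is therefore at most $1/(\epsilon p)\le\epsilon B$. They contribute at most $\epsilon\tau_j$.

*Poor blocks played by Exp4.* Scan the tail from left to right, and end a piece as soon as $z$ completes a tour within it. This gives at most $h-1$ tours and a remainder. Delete the last step of each tour. What is left is at most $h$ intervals, and on each of them $z$ avoids some state of $S$.

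Call a cell *exceptional* if it is the first cell or contains a deleted step. There are at most $h$ exceptional cells. Since $\tau_{j-1}\ge d$, every other cell lies inside one of the intervals. Assign to it the state avoided on that interval. Giving each exceptional cell the arm of the nearest non-exceptional cell yields an expert, which depends only on the instance.

Define the loss of arm $s$ in a cell as the average loss that $\mathrm{Chase}_\pi(S\setminus\{s\})$ would incur from the current state, with fresh random bits. These losses do not depend on the arm drawn for the current cell, so Theorem 2.1 applies. By induction, on every non-exceptional cell the expected loss of our expert exceeds the average loss of $\pi$ by at most $5(j-1)\epsilon$.

There are at most $(nC)^h$ experts. Also $C\le T$, because the run fits inside the game. The regret on the block, divided by $\tau_{j-1}$, is therefore at most
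$$5(j-1)\epsilon C+h+\sqrt{2Cnh\ln(nC)}\;\le\;\big(5(j-1)+3\big)\epsilon C,$$
where we used $h\le\Lambda$ and $nh\ln(nC)\le\Lambda\le\epsilon^2C$.

Adding the four contributions gives $5j\epsilon\tau_j$. □

### 4.2. Regret Upper Bound

The full algorithm splits the game into epochs of $\tau_n$ steps and plays arbitrarily on any leftover steps. It runs Exp4 with one round per epoch, and with one arm and one constant expert for each policy. Pulling $\pi$ means running $\mathrm{Chase}_\pi(\mathcal V)$, and the feedback is the average loss in the epoch.

**Theorem 4.1.** *Suppose that the player has a $(d,p)$-restart for every policy in $\Pi$. With $\epsilon$ as in (1) below, the algorithm guarantees, for $T\ge2$ and every orderable $\pi\in\Pi$,*
$$R_\pi(T)=O\Big(n^2\Big(\frac{d\,|\mathcal A|^2}{p}\Big)^{1/3}\,T^{\,1-\frac1{4n-1}}\,\log^{1/4}T\Big),$$
*with an absolute implied constant. In particular, this holds with $p=|\mathcal A|^{-d}$ on every $d$-connected instance, even if $\Pi$ contains all policies.*

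*Proof.* Let $\kappa=|\Pi|\ln(e|\Pi|)$ and choose
$$\epsilon=\Big(\frac{2d\kappa\,(4\Lambda)^{n-1}}{p^nT}\Big)^{\frac1{4n-1}}. \tag{1}$$
We show that $R_\pi(T)\le8n\epsilon T$. If $\epsilon>1$, arbitrary play achieves this. Otherwise,
$$\kappa\tau_n\le\frac{2d\kappa}{p\epsilon}\Big(\frac{4\Lambda}{p\epsilon^4}\Big)^{n-1}=\epsilon^2T .$$
Every trajectory stays in $\mathcal V$, so Lemma 4.1 applies to arm $\pi$ in every epoch. Together with Theorem 2.1, this gives
$$R_\pi(T)\le5n\epsilon T+\sqrt{2T\tau_n\kappa}+\tau_n\le 8n\epsilon T .$$
Finally, $\kappa\le|\Pi|^2\le|\mathcal A|^{2n}$, $\frac n{4n-1}\le\frac13$ and $\frac{n-1}{4n-1}\le\frac14$. Hence
$$\epsilon\le\big(2d|\mathcal A|^2/p\big)^{1/3}(4\Lambda)^{1/4}\,T^{-1/(4n-1)},$$
which proves the theorem. □

For non-orderable families we use the following result. In the *hidden bandit* problem, a reference arm has rewards fixed in advance and a decoy arm has adaptively chosen rewards. The player sees only her rewards, and may stay or switch. A switch always leads from the reference to the decoy, and leads from the decoy to the reference with probability $\rho\in(0,1)$. She starts on the reference with probability $\rho/(1+\rho)$.

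**Theorem 4.2** (Feige et al., 2014, Theorem 5). *In $N$ rounds of the hidden bandit problem, some algorithm has expected regret $O(\rho^{-1/2}N\log\log N/\log^{1/4}N)$ against the reference arm.*

**Corollary 4.1.** *Let $\mathcal M$ be closed under composition. If $\mathcal M$ is orderable it is fast, and otherwise it is slow. In both cases, for fixed $\mathcal A,\Pi$ and $d$, regret $O(T\log\log T/\log^{1/4}T)$ is attainable on $d$-connected instances.*

*Proof.* The dichotomy follows from Theorems 3.1 and 4.1.

For the last claim, split the game into $\lfloor\sqrt T\rfloor$ equal epochs and apply Theorem 4.2 with $\rho=p/(2|\Pi|)$. At the start, and on every switch, draw a uniformly random policy, restart, and follow it. The reward is one minus the average loss after the first $d$ steps of the epoch.

Each draw selects the best policy and lands on its trajectory with probability at least $\rho$. By thinning this event, we can label the player as being on the reference arm with exactly the probabilities of the hidden bandit model. All other play is attributed to the adaptive decoy. The omitted steps cost $O(d\sqrt T)$. □

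Theorem 4.1 also extends to random transitions. A kernel on a linearly ordered set is *stochastically monotone* if a larger current state gives a stochastically larger next state.

**Corollary 4.2.** *Suppose that some actions form a fixed, known, strongly connected and aperiodic graph on a linearly ordered $\mathcal V$. Let the other actions follow hidden stochastic kernels, chosen obliviously for each step. Then regret $\mathrm{poly}(n,|\mathcal A|)\cdot\tilde O(T^{1-1/(4n-1)})$ is attainable against the expected loss of every policy whose kernels are all stochastically monotone.*

*Proof.* Generate all transitions on step $t$ by applying their inverse distribution functions to one uniform random variable, independently for each $t$. The player and each policy then have the correct law, and the maps of the policies in question are nondecreasing.

The known graph has a walk of length exactly $n^2$ between any two states (Denardo, 1977). Walking to a uniformly random state is therefore an $(n^2,1/n)$-restart. Apply Theorem 4.1 to each realization and take expectations. □

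## 5. Extension to General Families

When $\mathcal M$ is not closed under composition, a window of recent states can reveal more than the current state. Define the *$k$-window family* on $\mathcal V^k$ by the maps
$$(v_1,\dots,v_k)\mapsto\big(v_2,\dots,v_k,m(v_k)\big),\qquad m\in\mathcal M .$$

**Lemma 5.1.** *If the $k$-window family of $\mathcal M$ is orderable for some $k$, then $\mathcal M$ is fast.*

*Proof.* Treat the last $k$ states as the state, padding with $V_1$ at the beginning. A $(d,p)$-restart followed by $k-1$ steps of $\pi$ is a $(d+k-1,p)$-restart for the new instance. Apply Theorem 4.1 with $n^k$ states. □

One might hope that refinements of this kind lead to a test for all families. No such test exists.

**Theorem 5.1.** *There is no algorithm that halts on every finite family of maps, accepts all fast families and rejects all slow ones. In particular, it is undecidable whether a family is fast.*

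The proof uses Wang tiles, which are unit squares with colored sides that must match their neighbors. Strengthening Berger (1966), Gurevich & Koryakov (1972) proved that no algorithm halts on every finite tile set, accepts those that cannot tile the plane, and rejects those that have a doubly periodic tiling.

*Proof.* Let $\mathcal T$ be a tile set. Give each tile a row number in $\mathbb Z_3$, which must be equal for horizontal neighbors and increase by one going up. Taking three copies of each tile achieves this without affecting the existence of tilings or of periodic tilings.

The states are $\mathcal V=(\mathcal T\times\{0,1\})\cup\{\bot\}$. Consider tiles $a,b,a',b'$ and a bit $e$ such that:

- $b$ fits above $a$, and $b'$ fits above $a'$;
- $a'$ fits to the right of $a$ if $e=0$, and to the right of $b$ if $e=1$.

For each such choice, $\mathcal M$ contains the map that sends $(a,\cdot)$ to $(a',e)$, sends $(b,\cdot)$ to $(b',e)$, and sends every other state to $\bot$. This map moves a vertical pair of tiles one column to the right and $e$ rows up. We also include the constant map to $\bot$.

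Suppose that $\mathcal T$ cannot tile the plane. By compactness, it cannot tile a $k\times k$ square for some $k$. We claim that the $k$-window family is orderable, so that $\mathcal M$ is fast by Lemma 5.1.

Assume that it has a carousel $w_0,\dots,w_{c-1}$. Repeat a closed walk through all the pairs $(w_i,w_{i+1})$. This gives two periodic trajectories $x,y$ of $\mathcal M$ that are driven by the same maps and never meet. Each $(w_i,w_{i+1})$ occurs as a pair of simultaneous windows of $x$ and $y$.

If either trajectory visits $\bot$, then by periodicity it is always at $\bot$. All the $w_i$ would then be equal, which is impossible. So on every step one trajectory holds the tile $a$ of the current map and the other holds $b$. The row numbers prevent them from exchanging these roles. Reversing the carousel if necessary, assume that $x$ holds $a$.

Consecutive windows in the carousel have the same bits, so all the windows share bits $e_1,\dots,e_k$. Write $w_i(j)$ for the $j$th tile of $w_i$, with $i$ read modulo $c$. Then $w_{i+1}(j)$ fits above $w_i(j)$, and $w_i(j+1)$ fits to the right of $w_{i+e_{j+1}}(j)$. For every integer $i$, place $w_i(j)$ in column $j$ at height $i+e_1+\dots+e_j$. This tiles an infinite strip of width $k$, a contradiction.

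If $\mathcal T$ has a doubly periodic tiling, then $\mathcal M$ is slow by Lemma A.2 in the appendix. An algorithm as in the statement would therefore contradict the theorem of Gurevich and Koryakov. □

## 6. Conclusions

An adversary who changes the dynamics on every step, out of the player's sight, need not prevent a polynomial rate. On $d$-connected instances, and for families closed under composition, the only obstruction is a carousel. Without closure, orderability remains sufficient, but no complete test exists.

We have not determined the optimal exponent. Among bounds of the form $(n\log T)^{O(1)}T^{1-\gamma(n)}$ for orderable families, with $d=1$ and four actions, the best $\gamma(n)$ lies between $1/(4n-1)$ and $O(\log n/\sqrt n)$. Can the exponent be made independent of $n$ at the price of a larger prefactor? Which non-orderable families become fast when the player can move reliably to any state? Both questions remain open.

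## Appendix

All three lower bounds use the following *two-strand game* with $N$ rounds. Set
$$J=\lceil\log_2N\rceil+1,\qquad \sigma=\frac1{24\sqrt J},\qquad \Delta=\frac\sigma J .$$
Identify the rounds with the first $N$ leaves of a complete binary tree with $J$ levels. Every suffix of the leaves is a disjoint union of at most $J$ subtrees. Give each node an independent value with density proportional to $e^{-|\xi|/\sigma}$. Let $W_i$ be $1/2$ plus the sum of the values on the path from the root to leaf $i$.

Independently, draw uniform bits $\chi,U_2,\dots,U_N$, and a sequence $Y=(Y_1,\dots,Y_N)$ with values in $\mathbb Z$ or in some $\mathbb Z_c$. We require that, for all $y$ and all $s\ge2$,
$$\Pr(Y=y\pm\mathbf 1_{\ge s})\ge e^{-1}\Pr(Y=y), \tag{2}$$
where $\mathbf 1_{\ge s}$ is the indicator of rounds $s,\dots,N$.

In round 1 the player chooses a strand $b_1\in\{0,1\}$. In each later round she either *stays*, so that $b_i=b_{i-1}$, or *jumps* with a bit $a$, so that $b_i=a\oplus U_i$. She then observes
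$$Y_i+b_i\qquad\text{and}\qquad W_i+\Delta\,\mathbb 1[b_i\ne\chi].$$
Her loss is the second quantity, truncated to $[0,1]$.

**Lemma A.1.** *In the two-strand game, every player's expected loss exceeds that of strand $\chi$ by at least $N/(432J^{3/2})$.*

*Proof.* We may assume that the player is deterministic. Fix a round $i$. For $s\le i$ and $b\in\{0,1\}$, let $G_{s,b}$ be the event that $b_i=b=\chi$ and the last jump up to round $i$ was in round $s$. Here $s=1$ means that there was no jump.

Transform each outcome in $G_{s,b}$ as follows. Subtract $\Delta$ from $W_s,\dots,W_N$ by changing at most $J$ node values. If $s=1$, flip $\chi$. If $s\ge2$, flip $U_s$ and add $2b-1$ to $Y_s,\dots,Y_N$.

The observations through round $i$ are unchanged, so the player's decisions are unchanged, but now $b_i\ne\chi$. The change in node values is a translation that multiplies their density by at least $e^{-J\Delta/\sigma}=e^{-1}$. By (2), the image of $G_{s,b}$ has probability at least $e^{-2}\Pr(G_{s,b})$. The images for different $(s,b)$ are disjoint. Therefore
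$$\Pr(b_i\ne\chi)\ge\frac1{1+e^2}>\frac19 .$$

The variance of $W_i$ is $2\sigma^2J=1/288$. By Chebyshev's inequality, $W_i\notin[1/4,3/4]$ with probability at most $1/18$. The excess loss in round $i$ is never negative, and it equals $\Delta$ when $b_i\ne\chi$ and $W_i\in[1/4,3/4]$. Its expectation is thus at least $\Delta/18$. Summing over the rounds proves the lemma. □

In each construction below, the actions are $\mathsf{stay}_0,\mathsf{stay}_1,\mathsf{jump}_0,\mathsf{jump}_1$. The two policies always play $\mathsf{stay}_0$ and always play $\mathsf{stay}_1$, and they follow strands $0$ and $1$ respectively. A step that arrives on a strand costs that strand's loss in the current round, and any other step costs $1$. During round 1, $\mathsf{jump}_a$ acts as $\mathsf{stay}_a$. A lower bound on the expected regret over a random instance implies the same bound for some fixed instance.

*Proof of Theorem 3.1.* Let $x_0,\dots,x_{c-1}$ be a carousel. By closure, for all $i,i'\in\mathbb Z_c$ there is a map $m_{i,i'}\in\mathcal M$ that sends $(x_i,x_{i+1})$ to $(x_{i'},x_{i'+1})$. For $i=i'$, compose two such maps through another pair of the carousel.

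Take one round per step, and let the $Y_t$ be independent and uniform on $\mathbb Z_c$. Then (2) holds. The initial state is $x_0$, and after step $t$ strand $b$ is at $x_{Y_t+b}$.

On step 1, $\mathsf{stay}_b$ applies $m_{0,Y_1+b}$. On step $t\ge2$, both stay actions apply $m_{Y_{t-1},Y_t}$, and $\mathsf{jump}_a$ leads to strand $a\oplus U_t$.

Only the two strands can be occupied, and the jump actions reach both of them. So this is a $1$-connected $\mathcal M$-instance. The player's observations are functions of her observations in the two-strand game, and Lemma A.1 applies. □

*Proof of Theorem 3.2.* Take one round per step. Give each node of a second copy of the tree an independent integer $\zeta$, with $\Pr(\zeta=k)\propto e^{-|k|/J}$. Let $Y_t$ be the sum along the path to leaf $t$. Adding $\pm\mathbf 1_{\ge s}$ to $Y$ can be done by shifting at most $J$ of these integers by one, so (2) holds.

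We have
$$\mathbf E\,e^{|\zeta|/(2J)}=\frac{\tanh(1/(2J))}{\tanh(1/(4J))}\le2 .$$
By Markov's inequality and a union bound,
$$\Pr\big(\max_t|Y_t|>6J^2\big)\le2^J\cdot2^Je^{-3J}\le T^{-2}.$$

Choose the state set to contain $\{-6J^2,\dots,6J^2+1\}$, with initial state $0$. Outside the event above, place strand $b$ at $Y_t+b$ after step $t$. On step 1, $\mathsf{stay}_b$ adds $Y_1+b$. On later steps both stay actions add $Y_t-Y_{t-1}$, and $\mathsf{jump}_a$ leads to strand $a\oplus U_t$. This is a $1$-connected $\mathcal Q_n$-instance.

Any algorithm for these instances can play the two-strand game, acting arbitrarily once it sees a position outside the state set. The excluded event accounts for at most $1/T$ of its expected regret. The theorem follows from Lemma A.1. □

**Lemma A.2.** *If $\mathcal T$ has a doubly periodic tiling, then the family constructed in the proof of Theorem 5.1 is slow.*

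*Proof.* View the tiling as a tiling of the torus $\mathbb Z_P^2$, for some $P\ge3$. Use $N=\lfloor T/P\rfloor$ rounds of $P$ steps each. Any leftover steps begin one more round, with all losses equal to zero. Let $Y_1=0$, and let the later $Y_i$ be independent and uniform on $\mathbb Z_P$. Then (2) holds.

The two strands occupy vertically adjacent cells, with strand 1 on top, and advance one column per step. The initial state is the tile at the origin with bit $0$. On the first step, $\mathsf{stay}_b$ uses a map with $e=b$ and thereby enters strand $b$. The strands then remain level for the rest of round 1.

In round $i\ge2$, the strands climb one row on each of the first $(Y_i-Y_{i-1})\bmod P$ steps and remain level afterwards. The stay actions apply the corresponding maps of $\mathcal M$. Thus strand $b$ ends round $i$ at height $Y_i+b$, with bit $0$.

On the first step of round $i\ge2$, both jump actions lead to $\bot$. On its last step, $\mathsf{jump}_a$ leads from $\bot$ to strand $a\oplus U_i$. In every other situation the jump actions behave like the stay actions. A player can wait for the next round, pass through $\bot$, and end that round on either strand or in $\bot$. Hence the instance is $2P$-connected.

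We simulate any player in the two-strand game. If she is on a strand after the first step of round $i\ge2$, the simulator stays. The states she sees in that round are determined by $Y_{i-1}+b_{i-1}$ and $Y_i+b_i$. Otherwise she learns nothing before the last step of the round. The simulator then jumps with her chosen bit, or jumps and discards the observation if she remains in $\bot$.

In every round her loss is at least $P$ times that of the simulator. Lemma A.1 therefore gives regret $\Omega(T/\log^{3/2}T)$. □
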